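# Kernel Calibration of a Misspecified Simulator Can Converge to Any Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ABC with an importance-weighted Gaussian kernel has been proposed for calibrating misspecified deterministic simulators, with a guarantee of convergence to the weighted least-squares parameter. We show that the identifiability assumption behind this guarantee holds only when the simulator fits the data exactly, and that without it the limit can be prescribed. Take a simulator that smoothly embeds a parameter cube in a data space of higher dimension, and a bounded, uniformly continuous rule from data to parameters that is correct on the model. After an arbitrarily $C^\infty$-small perturbation of the simulator, Kernel ABC with Gaussian kernels converges, for all data at once, to a point mass that follows the rule to any given accuracy. The limit is the same for all positive importance weights, all priors with density bounded below, fixed or median-heuristic bandwidths, and polynomially decaying regularization. Under the same conditions, for a Baire-generic embedding, every parameter is a limit point at every data vector outside the model. With a real-analytic perturbation, a compactly supported rule and a fixed bandwidth, we prescribe all moments of positive order.

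## 1 Introduction

Calibration is the task of choosing the parameter of a computer simulator from observations of the system that it imitates. Let $r(x,\theta)$ be a deterministic simulator with parameter $\theta\in\Theta\subset\mathbb R^d$, and let $Y\in\mathbb R^n$ be the observations at inputs $X_1,\dots,X_n$. Write $r(\theta):=(r(X_i,\theta))_{i=1}^n$, and call $S:=r(\Theta)$ the *model*. Under covariate shift, a natural target is a minimizer $\theta^*$ of
$$
|Y-r(\theta)|_\beta^2:=\sum_{i=1}^n\beta_i\,(Y_i-r(X_i,\theta))^2,\tag{1}
$$
where $\beta_i>0$ is the ratio of the test and training densities at $X_i$. The weights matter only when $Y\notin S$. This is the usual case: if $r$ is smooth and $n>d$, Gaussian observation noise alone puts $Y$ outside $S$ almost surely.

Kisamori, Kanagawa and Yamazaki (2020), henceforth KKY, address this problem by building the weights into the Gaussian kernel of Kernel ABC (Nakagome et al., 2013; Fukumizu et al., 2013). Their Theorem 2 says that, as the number $m$ of simulations grows, the estimator converges to the posterior given the best-fitting output $r(\theta^*)$. It is intended for $Y\notin S$ and rests on an identifiability assumption. We ask how far this assumption can be weakened.

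Our working example shows what can happen. The model is an arc of the unit circle and $Y$ lies on the opposite side of that circle. With equal weights, the estimator converges at a polynomial rate to the point mass at the parameter that *maximizes* (1). It continues the map $r(\theta)\mapsto\theta$ analytically around the circle until it reaches $Y$, and this continuation takes no account of distances.

We prove that such behavior occurs arbitrarily close to every smooth embedding of a cube. The following results use Gaussian kernels and priors with density bounded below. The second and third allow fixed or median-heuristic bandwidths and any polynomially decaying regularization.

- The identifiability assumption of KKY is equivalent to $Y\in S$ (Lemma 3).
- Any bounded, uniformly continuous rule that is correct on the model is, up to a given uniform error, the limit of Kernel ABC for an arbitrarily close smooth simulator (Theorem 2). One perturbation serves all data, weights and priors. For example, the method can be exact on the model and return essentially one preassigned parameter for all data outside a thin neighborhood of it.
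- For generic smooth embeddings, the estimator converges at no $Y\notin S$. Along subsequences it follows every continuous function of the data (Theorem 3).
- For compactly supported rules and a fixed bandwidth, a real-analytic perturbation suffices to prescribe all moments of positive order (Theorem 4).

We also give a simulator that satisfies all the other hypotheses of KKY's theorem and violates its conclusion at every $Y\notin S$ (Proposition 2).

The closest statistical result is due to Frazier et al. (2020). They show that under misspecification rejection ABC concentrates at the minimum-distance parameter, whereas regression adjustment can move the limit elsewhere, even outside $\Theta$. Extrapolation error in neural methods is discussed by Kelly et al. (2026), and Kajihara et al. (2018) observe that the Kernel ABC weights are small when the data are far from the simulations. Rates for conditional mean embeddings (Talwai et al., 2022; Li et al., 2022) and for Gaussian kernel ridge regression (Dommel and Lakshmanan, 2025) concern the support of the design. To our knowledge, neither the prescription of the limit nor generic divergence was known. In spirit, our results resemble the brittleness of Bayesian inference studied by Owhadi et al. (2015).

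It is well known that Gaussian kernels extrapolate: the conditional variance can vanish far from the design (Vazquez and Bect, 2010; Yarotsky, 2013; Karvonen and Oates, 2026). That fact controls functions in the reproducing kernel Hilbert space (RKHS). We need functions outside the RKHS, sampled on a manifold of positive codimension. Our proofs adapt three earlier ideas. Balancing polynomial degree against amplification comes from stable extrapolation (Demanet and Townsend, 2019). The curve in Section 3.2 is modeled on the smooth non-pluripolar curve of Diederich and Fornæss (1982). The category argument is the usual one for universal families (Grosse-Erdmann, 1999).

Our statements are asymptotic, and the number of simulations needed depends on the perturbation. They do not conflict with the experiments of KKY, which use a fixed regularization constant.

Section 2 fixes the setting and Section 3 constructs the simulators. Section 4 states the main results, and Section 5 gives two explicit examples. Proofs not given in the text are in the Appendix.

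## 2 Background

### 2.1 Simulators and Priors

Unless stated otherwise, $\Theta=[0,1]^d$ and $n>d$. Let $\mathcal E$ be the set of smooth embeddings $r:\Theta\to\mathbb R^n$, that is, injective $C^\infty$ maps whose derivative has rank $d$ everywhere. It is open in the Fréchet space $C^\infty(\Theta,\mathbb R^n)$, and dense if $n\ge 2d+1$.

The inputs $X_i$ are fixed and distinct. A perturbation $\tilde r$ of the vector $r$ therefore comes from the simulator $r(x,\theta)+\sum_i\chi_i(x)(\tilde r_i-r_i)(\theta)$, where the $\chi_i$ are fixed bump functions with $\chi_i(X_j)=\delta_{ij}$.

A *prior* is a probability distribution on $\Theta$ with a density bounded below by a positive constant. We draw $\bar\theta_1,\bar\theta_2,\dots$ independently from it and put $y_j:=r(\bar\theta_j)$.

For $a\ge1$, call a design $(\bar\theta_1,\dots,\bar\theta_m)$ *$a$-regular* if every closed dyadic cube in $\Theta$ of side $s\ge m^{-1/(2d)}$ contains at least $ms^d/a$ of its points. If the prior density is at least $c$, then almost surely the design is $(2/c)$-regular for all large $m$. Indeed, there are at most $2\sqrt m$ such cubes, each fails with probability at most $e^{-c\sqrt m/8}$ by Chernoff's bound, and the Borel–Cantelli lemma applies.

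### 2.2 Kernel ABC with Importance Weights

The kernels on $\mathbb R^n$ and $\mathbb R^d$ are
$$
k(y,y'):=e^{-|y-y'|_\beta^2/2\sigma^2},\qquad k_\Theta(\theta,\theta'):=e^{-|\theta-\theta'|^2/2\tau^2},
$$
with RKHSs $\mathcal H$ and $\mathcal H_\Theta$. The point mass at $\theta$ has kernel mean $\Phi(\theta):=k_\Theta(\cdot,\theta)$, and
$$
\|\Phi(\theta)-\Phi(\theta')\|\le|\theta-\theta'|/\tau.\tag{2}
$$
With $G:=(k(y_i,y_j))_{i,j\le m}$ and a regularization constant $\varepsilon>0$, the estimator is
$$
\hat\mu_m(Y):=\sum_{j=1}^m w_j\Phi(\bar\theta_j),\qquad w:=(G+m\varepsilon I)^{-1}\big(k(y_j,Y)\big)_{j=1}^m.\tag{3}
$$
Parameters are then generated by kernel herding (Chen et al., 2010):
$$
\check\theta_t\in\arg\max_{\theta\in\Theta}\Big\{\hat\mu_m(Y)(\theta)-\frac1t\sum_{j<t}k_\Theta(\theta,\check\theta_j)\Big\}.
$$

Let $\vartheta,\vartheta'$ be independent draws from the prior, and let $Cu:=\mathbb E[u(r(\vartheta))\,k(\cdot,r(\vartheta))]$ for $u\in\mathcal H$. Let $\mathcal H_S$ be the closed span of $\{k(\cdot,y):y\in S\}$, and let $h_Y^*$ be the orthogonal projection of $k(\cdot,Y)$ onto $\mathcal H_S$. KKY assume the following.

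- **(K1)** $h_Y^*=k(\cdot,y)$ for some $y\in S$.
- **(K2)** The eigenvalues of $C$ are $O(i^{-b})$ for some $b>1$.
- **(K3)** The function $(y,y')\mapsto\mathbb E[k_\Theta(\vartheta,\vartheta')\mid r(\vartheta)=y,\ r(\vartheta')=y']$ on $S\times S$ lies in the range of $C\otimes C$.

For injective $r$ and $\varepsilon\propto m^{-b/(1+4b)}$, their conclusion is that $\|\hat\mu_m(Y)-\Phi(\theta^*)\|=O_p(m^{-b/(1+4b)})$.

We allow $\beta,\sigma,\tau,\varepsilon$ to depend on $m$ and on the simulations. Such a *tuning* is **admissible** if, for some $a\ge1$ and all large $m$,
$$
a^{-1}\le\beta_i\le a,\quad a^{-1}\le\tau\le a,\quad\sigma\le a,\quad\varepsilon\ge m^{-a},\tag{4}
$$
and $\sigma^2\log(1/\varepsilon)\to\infty$. It is **standard** if, in addition, $\sigma\ge a^{-1}$ and $\varepsilon\le m^{-1/a}$.

Fixed weights and bandwidths with the schedule of KKY form a standard tuning. Almost surely, so does the median heuristic. For $r\in\mathcal E$, the pairwise distances are bounded and have no atom at zero, so the strong law for U-statistics keeps their medians away from $0$ and $\infty$.

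## 3 Proposed Construction

### 3.1 Target Rules

A **rule** for $r\in\mathcal E$ is a bounded, uniformly continuous map $\psi:\mathbb R^n\to\mathbb R^d$ with $\psi\circ r=\mathrm{id}_\Theta$. By the Tietze extension theorem, a rule can take any continuous values on a compact set disjoint from $S$. We call a real function or map on $\mathbb R^n$ *entire* if it extends holomorphically to $\mathbb C^n$.

The first step makes the rule entire and inserts a small copy of a chosen curve into the model.

**Lemma 1.** *Let $r\in\mathcal E$, let $\psi$ be a rule for $r$, let $\mathcal U\subset\mathcal E$ be a neighborhood of $r$, and let $\delta>0$. Let $\gamma:(-1,2)\to\mathbb R^n$ be smooth. Then there are $\tilde r\in\mathcal U$, an entire map $\tilde\psi$, a polynomial curve $q:\mathbb R\to\mathbb R^n$ and $\eta>0$ such that*
$$
\tilde\psi\circ\tilde r=\mathrm{id}_\Theta,\qquad\sup_{\mathbb R^n}|\tilde\psi-\psi|\le\delta,\tag{5}
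$$
$$
q(t)+\eta\gamma(t)\in\tilde r(\Theta)\qquad(0\le t\le2/3).\tag{6}
$$
*If $\gamma$ is real-analytic, so is $\tilde r$. If $\psi$ has compact support, then $\tilde\psi$ is a Schwartz map with compactly supported Fourier transform.*

### 3.2 A Curve That Controls All Polynomials

We say that a simulator $r$ is **norming** for a compact set $K\subset\mathbb R^n$ if there is $A\ge1$ such that, for every $N\ge1$ and every real polynomial $p$ on $\mathbb R^n$ of degree at most $N$,
$$
\max_K|p|+\operatorname{Lip}(p\circ r)\le A^N\max_S|p|.\tag{7}
$$
The Lipschitz constant refers to the maximum norm on $\Theta$.

A model contained in an algebraic hypersurface cannot be norming for a ball. Nevertheless, one smooth curve is enough to force (7). Fix a smooth 1-periodic function $\chi$ that equals $0$ on $[0,1/6]$ and $1$ on $[1/2,2/3]$, and define
$$
\gamma_i(t):=\sum_{j=0}^\infty4^{-j^2}\chi\big(4^{(n+1)j+i-1}t\big),\qquad i=1,\dots,n.\tag{8}
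$$
Every differentiated series converges uniformly, so $\gamma$ is smooth.

**Lemma 2.** *If $\tilde r\in\mathcal E$ satisfies (6) for the curve (8), some polynomial curve $q$ and some $\eta>0$, then $\tilde r$ is norming for every compact set.*

## 4 Theoretical Analysis

### 4.1 The Projection Assumption

We first determine when (K1) holds.

**Lemma 3.** *Let $\Theta$ be any compact set, let $r$ be continuous, and let the parameters be drawn independently from a distribution with full support. Fix $\beta$ and $\sigma$.*

*(i) Condition (K1) holds if and only if $Y\in S$.*

*(ii) Almost surely, for every $Y$ and every sequence $\varepsilon\to0$, we have $\sum_jw_jk(\cdot,y_j)\to h_Y^*$ in $\mathcal H$.*

Thus the theorem of KKY applies to no misspecified data vector.

Part (ii) also settles the case where $k_\Theta$ is replaced by a Matérn kernel and $r\in\mathcal E$. The smooth function $f(\theta):=k(r(\theta),r(\theta^*))$ then lies in the RKHS on $\Theta$. For $Y\notin S$,
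$$
\sum_jw_jf(\bar\theta_j)\to k(Y,r(\theta^*))<1=f(\theta^*),
$$
so the estimator is inconsistent. For the Gaussian $k_\Theta$ that KKY use in their experiments, this test function is generally unavailable. The argument also says nothing about where the estimator goes.

### 4.2 Kernel ABC as Analytic Continuation

The next result identifies the limit. It is deterministic, and $m$ may run through any infinite set of integers.

**Theorem 1.** *Let $r$ be norming for a compact set $K$. Suppose that the tuning is admissible and that, for some $a$, the designs are $a$-regular for all large $m$. Then there are $R_0<\infty$ and $\Delta_m\to0$ such that every entire function $F$ satisfies, for all large $m$ not depending on $F$,*
$$
\sup_{Y\in K}\Big|\sum_jw_jF(y_j)-F(Y)\Big|\le\Delta_m\max_{z\in\mathbb C^n,\ |z_i|\le R_0}|F(z)|.\tag{9}
$$
*If $\psi$ is entire and $\psi\circ r=\mathrm{id}_\Theta$, then*
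$$
\sup_{Y\in K}\|\hat\mu_m(Y)-\Phi(\psi(Y))\|\to0.\tag{10}
$$
*If moreover $\psi$ is a polynomial map of degree $D\ge1$ and the tuning is standard, the left side of (10) is at most $\varepsilon^{1/(4D)-o(1)}$.*

No growth condition is imposed on $F$, which need not belong to $\mathcal H$. The reason is that, for a fixed bandwidth, the estimator resolves polynomials up to a degree $N$ with $N\log N\approx\log(1/\varepsilon)$. By (7), extrapolating them amplifies errors by $e^{O(N)}$. Entire functions have polynomial approximations that converge faster than any geometric sequence, which overcomes the amplification.

### 4.3 Prescribed Limits

**Theorem 2.** *Let $r\in\mathcal E$, let $\psi$ be a rule for $r$, let $\mathcal U\subset\mathcal E$ be a neighborhood of $r$, and let $\delta>0$. There are $\tilde r\in\mathcal U$, norming for every compact set, and an entire map $\tilde\psi$ satisfying (5), with the following property. For every prior, almost surely, for every admissible tuning, the estimator computed from $\tilde r$ satisfies*
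$$
\|\hat\mu_m(Y)-\Phi(\tilde\psi(Y))\|\to0\quad\text{locally uniformly in }Y\in\mathbb R^n.
$$

*Proof.* Apply Lemma 1 with the curve (8). By Lemma 2, $\tilde r$ is norming for every compact set. The designs are almost surely regular, so Theorem 1 applies. ∎

The map $\tilde\psi$ is fixed before the weights are chosen. In the limit, the adaptation to covariate shift therefore has no effect at all. The dependence on the data can be almost removed too.

**Corollary 1.** *Let $r\in\mathcal E$, $\theta_0\in\Theta$ and $\delta>0$. Every neighborhood of $r$ contains $\tilde r\in\mathcal E$, with model $\tilde S$, such that for every prior, almost surely, for every admissible tuning with fixed $\tau$:*

*(i) if $Y=\tilde r(\theta)$, then $\hat\mu_m(Y)\to\Phi(\theta)$;*

*(ii) if $\operatorname{dist}(Y,\tilde S)\ge\delta$, then $\hat\mu_m(Y)\to\Phi(\tilde\psi(Y))$, where $|\tilde\psi(Y)-\theta_0|\le\delta$, and the herding points satisfy*
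$$
\limsup_{m\to\infty}\ \sup_{t\ge1}\ \frac1t\sum_{j\le t}\big(1-k_\Theta(\check\theta_j,\theta_0)\big)\le\frac{2\delta}\tau.
$$

For a given $Y\notin S$, we may choose $\theta_0$ to maximize (1) and take $\delta$ small. The method then returns nearly the worst parameter on a whole neighborhood of $Y$. Statement (i) shows that a test on noiseless synthetic data would not reveal the problem.

Shrinking the bandwidth faster does not repair the estimator (3).

**Corollary 2.** *Let $\tilde r$ be as in Corollary 1, and fix the prior, $\beta$ and $\tau$. For any deterministic sequences $\sigma_m\le a$ and $\varepsilon_m\ge m^{-a}$ there is $T<\infty$ with the following property. Almost surely, if $\operatorname{dist}(Y,\tilde S)\ge T$ and $|\theta-\theta_0|>\delta$, then $\hat\mu_m(Y)$ does not converge to $\Phi(\theta)$.*

### 4.4 Generic Simulators

The simulators of Theorem 2 are dense, and for each fixed $m$ the estimator depends continuously on the simulator. Together these facts give a statement about generic simulators.

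**Theorem 3.** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal E$ with the following property. For every $r\in\mathcal G$ and every continuous map $\psi:\mathbb R^n\setminus S\to\mathbb R^d$, there is a deterministic sequence $m_1<m_2<\cdots$ such that for every prior, almost surely, for every standard tuning,*
$$
\|\hat\mu_{m_i}(Y)-\Phi(\psi(Y))\|\to0\quad\text{locally uniformly in }Y\in\mathbb R^n\setminus S.
$$

Take $\psi$ constant and $\tau$ fixed. For $r\in\mathcal G$ and *every* $Y\notin S$, each point mass on $\Theta$ is then a limit point of $\hat\mu_m(Y)$. So for generic simulators and standard tunings, the conclusion of KKY cannot be extended to even one misspecified data vector.

### 4.5 Real-Analytic Simulators

The curve (8) is only used as a smooth curve. An analytic curve suffices if we test against monomials, which includes the posterior mean estimate $\sum_jw_j\bar\theta_j$.

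**Theorem 4.** *In the setting of Theorem 2, let $\psi$ have compact support. There are a real-analytic $\tilde r\in\mathcal U$ and an entire $\tilde\psi$ satisfying (5) with the following property. For every prior and all fixed $\beta$ and $\sigma$, almost surely, for every sequence $\varepsilon\to0$,*
$$
\sum_jw_j\bar\theta_j^{\,\alpha}\to\tilde\psi(Y)^\alpha\qquad\text{for all }Y\in\mathbb R^n\text{ and all multi-indices }\alpha\ne0.
$$

The total mass, $\alpha=0$, is not covered. We do not know whether the norm convergence of Theorem 2, for all $Y$ at once, can be obtained with analytic simulators.

## 5 Examples

### 5.1 Convergence to the Worst Parameter

**Setting.** Let $r(x,\theta)=(1-x)\theta+x\sqrt{1-\theta^2}$ on $\Theta=[-3/5,4/5]$. An affine change of parameter reduces this interval to $[0,1]$. Observe the system $x\mapsto-x$ without noise at $X_1=0$ and $X_2=1$. Then $r(\theta)=(\theta,\sqrt{1-\theta^2})$ and $Y=(0,-1)$.

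**Results.** The estimator selects the worst fit, at a polynomial rate.

**Proposition 1.** *For every prior, almost surely, every standard tuning gives $\|\hat\mu_m(Y)-\Phi(0)\|\le\varepsilon^{1/4-o(1)}$. If $\beta_1\le2\beta_2$, then $0$ is the unique maximizer of (1) and $4/5$ is its unique minimizer.*

### 5.2 The Range Condition Does Not Help

We do not claim that the simulators above satisfy (K3). The next example does.

**Setting.** Let $\Theta$ be the unit circle in $\mathbb C=\mathbb R^2$ with the uniform distribution, and let $r(\theta)=(\theta,\theta^4)\in\mathbb C^2=\mathbb R^4$. Take $\beta_i=1$ and any fixed $\sigma,\tau$.

**Results.** The estimator fails at every misspecified data vector, even after renormalization.

**Proposition 2.** *This simulator satisfies (K3), and satisfies (K2) for every $b$. Almost surely, for every $Y\notin S$, every sequence $\varepsilon\to0$, every real sequence $(c_m)$ and every $\theta\in\Theta$, the sequence $c_m\hat\mu_m(Y)$ does not converge to $\Phi(\theta)$.*

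# Supplementary Materials

## A Proofs

Throughout, $\|h\|_m^2:=m^{-1}\sum_jh(y_j)^2$.

### A.1 Proof of Lemma 1

**Smoothing the rule.** Extend $r$ to an embedding of a slightly larger open cube. A tubular neighborhood gives a smooth map $\lambda$, defined near $S$, with $\lambda\circ r=\mathrm{id}$ near $\Theta$. In particular $\lambda=\psi$ on $S$.

Choose a smooth cutoff $0\le\zeta\le1$ that equals $1$ on an open set $W\supset S$ and has compact support in $\{|\lambda-\psi|<\delta/2\}$. Put $\psi_0:=\psi+\zeta(\lambda-\psi)$. This map is bounded, uniformly continuous, within $\delta/2$ of $\psi$, and equal to $\lambda$ on $W$. Choose a closed cube $\Theta'\subset(-1/2,3/2)^d$, containing $\Theta$ in its interior, such that $r(\Theta')\subset W$ and $\psi_0\circ r=\mathrm{id}$ on $\Theta'$.

Fix a real Schwartz function $\omega$ with integral one and compactly supported Fourier transform. For $\ell\ge1$, let $\psi_\ell$ be the convolution of $\psi_0$ with $\ell^n\omega(\ell\,\cdot)$. Then $\psi_\ell$ is entire by the Paley–Wiener–Schwartz theorem, and $\psi_\ell\to\psi_0$ uniformly.

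All derivatives converge on each compact subset of $W$. To see this, split $\psi_0$ into a smooth compactly supported map and a bounded map vanishing near that subset. The contribution of the latter tends to zero with all derivatives because $\omega$ is Schwartz. If $\psi$ has compact support, so does $\psi_0$, and $\psi_\ell$ is then Schwartz with compactly supported Fourier transform.

**Inserting the curve.** Choose polynomial maps $q_\ell\to r$ in $C^\infty(\Theta')$. With $\theta^{(1)}$ denoting the first coordinate, set
$$
r_\ell(\theta):=q_\ell(\theta)+\ell^{-1}\gamma(\theta^{(1)}-1/6),\qquad\varphi_\ell:=\psi_\ell\circ r_\ell.
$$
Then $r_\ell\to r$ and $\varphi_\ell\to\mathrm{id}$ in $C^\infty(\Theta')$.

For large $\ell$, the map $\varphi_\ell-\mathrm{id}$ is uniformly small and $\frac12$-Lipschitz. By the contraction principle and the inverse function theorem, $\varphi_\ell$ is injective and has a smooth inverse on a neighborhood of $\Theta$. Moreover $\varphi_\ell^{-1}\to\mathrm{id}$ in $C^\infty(\Theta)$.

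For large $\ell$, take $\tilde r:=r_\ell\circ\varphi_\ell^{-1}$ and $\tilde\psi:=\psi_\ell$. Then $\tilde r\in\mathcal U$ and (5) holds.

The segment $J:=\{(1/6+t,1/2,\dots,1/2):0\le t\le2/3\}$ lies in the interior of $\Theta$. So $\varphi_\ell(J)\subset\Theta$ for large $\ell$, and hence $r_\ell(J)\subset\tilde r(\Theta)$. This is (6), with $\eta=1/\ell$. If $\gamma$ is analytic, then so are $r_\ell$, $\varphi_\ell$ and $\varphi_\ell^{-1}$. ∎

### A.2 Proof of Lemma 2

We first need a polynomial inequality on Cantor sets.

**Lemma 4.** *Let $0<s_0\le1$, $0<s_{j+1}\le s_j/4$ and $\sum_j2^{-j}\log(1/s_j)<\infty$. Put $E:=\{\sum_{j\ge0}e_js_j:e_j\in\{0,1\}\}$. For each $\rho>0$ there is $A$ such that*
$$
\max_{[-\rho,\rho]}|P|\le A^N\max_E|P|
$$
*for all $N\ge1$ and all univariate polynomials $P$ of degree at most $N$.*

*Proof.* Choose $J$ with $N<2^J\le2N$, and interpolate $P$ at the $2^J$ nodes $\sum_{j<J}e_js_j\in E\subset[0,2]$.

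Given a node, exactly $2^{J-1-j}$ other nodes first differ from it at digit $j$. Each of them is at distance at least $s_j/2$. The product of the distances to all other nodes is therefore at least $e^{-c2^J}$, where $c:=\sum_j2^{-1-j}\log(2/s_j)$.

Each Lagrange basis polynomial is thus bounded by $((\rho+2)e^c)^{2^J}$ on $[-\rho,\rho]$. Summing over the nodes gives the claim with $A=(2(\rho+2)e^c)^2$. ∎

We now prove Lemma 2. Let $t=\sum_{l\ge1}2e_l4^{-l}\in[0,2/3]$ with digits $e_l\in\{0,1\}$. The fractional part of $4^{l-1}t$ lies in $e_l/2+[0,1/6]$, so $\chi(4^{l-1}t)=e_l$. Hence
$$
\gamma_i(t)=\sum_{j\ge0}4^{-j^2}e_{(n+1)j+i}.
$$
The digits at positions divisible by $n+1$ do not appear here.

Let $E_0$ and $E_1$ be the sets of Lemma 4 for $s_j=2\cdot4^{-(n+1)(j+1)}$ and $s_j=4^{-j^2}$, respectively. We have shown that for every $v\in E_1^n$ there is $t_v\ge0$ such that $t_v+E_0\subset[0,2/3]$ and $\gamma=v$ on $t_v+E_0$.

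Let $p$ have degree at most $N$, with $|p|\le1$ on $\tilde r(\Theta)$, and put $D:=\max(1,\deg q)$. For $v\in E_1^n$, the polynomial
$$
x\mapsto p\big(q(t_v+x)+\eta v\big)
$$
has degree at most $DN$, and by (6) it is bounded by $1$ on $E_0$. Lemma 4, applied at $x=-t_v$, gives
$$
|p(q(0)+\eta v)|\le A_0^{DN}\qquad(v\in E_1^n),
$$
with $A_0$ independent of $v$, $p$ and $N$.

Now apply Lemma 4 for $E_1$ to each coordinate of $v$ in turn. This bounds $|p|$ by $A_1^N$ on any given cube in $\mathbb R^n$, with $A_1$ depending on the cube. Markov's inequality along coordinate lines bounds the gradient by a constant times $N^2A_1^N$. Since $\tilde r$ is Lipschitz, (7) follows. ∎

### A.3 Proof of Lemma 3

(i) The function $k(\cdot,Y)-h_Y^*$ is orthogonal to $\mathcal H_S$, so $h_Y^*=k(\cdot,Y)$ on $S$. If $h_Y^*=k(\cdot,y)$ with $y\in S$, evaluation at $y$ gives $1=k(y,Y)$. Hence $Y=y$. The converse is immediate.

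(ii) The vector $w$ minimizes
$$
\Big\|k(\cdot,Y)-\sum_jc_jk(\cdot,y_j)\Big\|^2+m\varepsilon|c|^2
$$
over $c\in\mathbb R^m$. For $u\in\mathcal H$, take $c_j=u(y_j)/m$. By the strong law in $\mathcal H$, the objective then tends to $\|k(\cdot,Y)-Cu\|^2$. Almost surely this holds for all $Y$ and all $u$ in a countable dense set.

Since $\langle Cu,u\rangle=\mathbb E\,u(r(\vartheta))^2$, the null space of $C$ consists of the functions vanishing on $S$. It therefore equals $\mathcal H_S^\perp$, and the range of $C$ is dense in $\mathcal H_S$. Consequently
$$
\limsup_m\Big\|k(\cdot,Y)-\sum_jw_jk(\cdot,y_j)\Big\|\le\|k(\cdot,Y)-h_Y^*\|.
$$
Pythagoras' theorem completes the proof. ∎

### A.4 Proof of Theorem 1

Use a common $a$ for the designs and the tuning. Multiplying the $i$-th data coordinate by $\sqrt{\beta_i}$ reduces the problem to $\beta_i=1$. This preserves (7) with the same $A$ and changes radii by a factor of at most $\sqrt a$. Thus we may fix $\rho\ge1$ such that $K\cup S\subset\{|y|\le\rho\}$ for all large $m$.

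Put $\kappa:=\sigma^{-2}$ and $g(y):=e^{-\kappa|y|^2/2}$. The space $\mathcal H$ consists of the functions
$$
h=g\sum_\alpha c_\alpha y^\alpha\quad\text{with}\quad\|h\|^2=\sum_\alpha c_\alpha^2\,\alpha!\,\kappa^{-|\alpha|}<\infty\tag{11}
$$
(Steinwart et al., 2006).

**Choice of degree.** Let $L:=\log(1/\varepsilon)$ and $c:=e\kappa\rho^2$. Let $N$ be the least positive integer with $N\log(N/c)\ge L$.

By admissibility, $c$ is bounded below and $L/c\to\infty$. Hence $N/c\to\infty$ and $N\to\infty$. With $x:=(N-1)/c\to\infty$, the definition of $N$ gives
$$
(c/N)^N\le\varepsilon,\qquad x^{N-1}\le\varepsilon^{-1}.\tag{12}
$$
The second inequality shows that $N=o(L)$, and $L\le a\log m$. In summary,
$$
N\to\infty,\qquad\kappa=o(N),\qquad N=o(L),\qquad N=o(\log m).\tag{13}
$$
From now on $m$ is large. The constants $B_0$ and $B$ below depend only on $A$, $a$ and $d$.

**Sampling of polynomials.** Let $p$ have degree at most $N$. Take a dyadic cube of side $s\in(A^{-N}/4,\,A^{-N}/2]$ containing a maximizer of $|p\circ r|$. By (7), $|p\circ r|\ge\frac12\max_S|p|$ on this cube.

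By (13), $s\ge m^{-1/(2d)}$, so regularity gives $\|p\|_m^2\ge(s^d/4a)\max_S|p|^2$. Using (7) again,
$$
\max_K|p|\le B_0^N\|p\|_m.\tag{14}
$$

**Sampling of RKHS functions.** For $h$ as in (11), let $p:=\sum_{|\alpha|<N}c_\alpha y^\alpha$. For $|y|\le\rho$ and $t:=\kappa|y|^2$, the Cauchy–Schwarz inequality and (12) give
$$
|h(y)-g(y)p(y)|^2\le\|h\|^2e^{-t}\sum_{l\ge N}\frac{t^l}{l!}\le\|h\|^2\frac{t^N}{N!}\le\|h\|^2\Big(\frac cN\Big)^N\le\varepsilon\|h\|^2.
$$
Also $e^{-\kappa\rho^2/2}\le g\le1$ on this ball. By (14), for $Y\in K$,
$$
|h(Y)|\le B_0^Ne^{\kappa\rho^2/2}\big(\|h\|_m+\sqrt\varepsilon\|h\|\big)+\sqrt\varepsilon\|h\|.
$$
Since $\kappa\rho^2\le N$, there is $B\ge1$ with
$$
h(Y)^2\le B^{2N}\big(\|h\|_m^2+\varepsilon\|h\|^2\big)\qquad(h\in\mathcal H,\ Y\in K).\tag{15}
$$

**Bounds on the weights.** We use the standard residual identity for ridge leverage scores (cf. Bach, 2017). Let $v:=k(\cdot,Y)-\sum_jw_jk(\cdot,y_j)$. Equation (3) says that $v(y_j)=m\varepsilon w_j$. Therefore
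$$
v(Y)=\|v\|^2+m\varepsilon|w|^2,\qquad\|v\|_m^2+\varepsilon\|v\|^2=\varepsilon\,v(Y).
$$
Applying (15) to $v$ gives $v(Y)\le B^{2N}\varepsilon$. Hence
$$
\|v\|\le B^N\sqrt\varepsilon,\qquad\sum_j|w_j|\le\sqrt m\,|w|\le B^N.\tag{16}
$$

**Approximation of an entire function.** Let $R\ge2n\rho$. Let $M_F(R)$ be the maximum of $|F|$ on the polydisc of radius $R$, and put $M:=M_F(R)e^{\kappa nR^2/2}$. By Cauchy's estimates, the Taylor coefficients of $F(z)e^{\kappa\sum_iz_i^2/2}$ satisfy $|c_\alpha|\le MR^{-|\alpha|}$.

Define $h:=g\sum_{|\alpha|<N/2}c_\alpha y^\alpha\in\mathcal H$. There are at most $n^l$ multi-indices of order $l$, so
$$
\max_{|y|\le\rho}|F-h|\le2M(n\rho/R)^{N/2}.\tag{17}
$$
For an integer $l<N/2$ we have $l\le(N-1)/2=xc/2$, and thus
$$
\frac{nl}{\kappa R^2}\le\frac{ne\rho^2}{2R^2}\,x\le\frac x2.
$$
Using (11), $\alpha!\le|\alpha|^{|\alpha|}$ and (12), we obtain
$$
\|h\|^2\le M^2\sum_{l<N/2}(x/2)^l\le2M^2x^{(N-1)/2}\le2M^2\varepsilon^{-1/2}.\tag{18}
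$$

Now $h(Y)-\sum_jw_jh(y_j)=\langle h,v\rangle$. Combining (16), (17) and (18) gives, for all $Y\in K$ and $R\ge2n\rho$,
$$
\Big|\sum_jw_jF(y_j)-F(Y)\Big|\le4M_F(R)\,e^{\kappa nR^2/2}B^N\Big(\varepsilon^{1/4}+(n\rho/R)^{N/2}\Big).\tag{19}
$$
Choose $R=16n\rho B^2$, so that $B^N(n\rho/R)^{N/2}=4^{-N}$. By (13), eventually $B^N\varepsilon^{1/4}\le4^{-N}$ and $e^{\kappa nR^2/2}\le2^N$. The right side of (19) is then at most $8\cdot2^{-N}M_F(R)$. This proves (9).

**The kernel mean.** By the analogue of (11) for $\mathcal H_\Theta$ and the Cauchy–Schwarz inequality, every $f\in\mathcal H_\Theta$ with $\|f\|\le1$ is entire and satisfies
$$
|f(z)|\le e^{|\operatorname{Im}z|^2/\tau^2}.
$$
The functions $F:=f\circ\psi$ are therefore uniformly bounded on each polydisc. Since $\psi(y_j)=\bar\theta_j$,
$$
\langle f,\ \hat\mu_m(Y)-\Phi(\psi(Y))\rangle=\sum_jw_jF(y_j)-F(Y).
$$
Taking the supremum over $f$ in (9) proves (10).

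If $\psi$ is a polynomial of degree $D$, then $\log M_F(R)\le\text{const}\cdot R^{2D}$, uniformly in $f$. For a standard tuning, $\kappa$ is bounded. Taking $R=N^{1/(2D)}$ in (19) gives the bound
$$
e^{O(N)}\big(\varepsilon^{1/4}+N^{-N/(4D)}\big).
$$
By (12), $N^{-N}\le\varepsilon c^{-N}\le\varepsilon e^{O(N)}$. Since $N=o(L)$, the bound is at most $\varepsilon^{1/(4D)-o(1)}$. ∎

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** By Tietze's theorem there is a continuous $\psi$ that equals $r^{-1}$ on $S$ and equals $\theta_0$ where $\operatorname{dist}(Y,S)\ge\delta/2$. It is constant outside a compact set, so it is a rule.

Apply Theorem 2, requiring also $\sup|\tilde r-r|<\delta/2$. Then $\operatorname{dist}(Y,\tilde S)\ge\delta$ implies $\psi(Y)=\theta_0$. This proves both convergence statements.

For herding, write $\mu:=\hat\mu_m(Y)$ and $\Delta:=\|\mu-\Phi(\theta_0)\|$. By (2), $\limsup_m\Delta\le\delta/\tau$. Put $u_t:=t\mu-\sum_{j\le t}\Phi(\check\theta_j)$, with $u_0=0$.

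The point $\check\theta_t$ maximizes $(u_{t-1}+\mu)(\theta)$. Because $\|\Phi(\theta)\|=1$, it minimizes $\|u_{t-1}+\mu-\Phi(\theta)\|$. Comparison with $\theta_0$ gives $\|u_t\|\le\|u_{t-1}\|+\Delta$, so $\|u_t\|\le t\Delta$. Hence
$$
\Big\|\Phi(\theta_0)-\frac1t\sum_{j\le t}\Phi(\check\theta_j)\Big\|\le2\Delta.
$$
Taking the inner product with $\Phi(\theta_0)$ finishes the proof. ∎

**Corollary 2.** Suppose first that $\sigma_m^2\log(1/\varepsilon_m)$ is unbounded above. Then the tuning is admissible along a subsequence. By Theorem 1, the limit along that subsequence is $\Phi(\tilde\psi(Y))$. This differs from $\Phi(\theta)$ when $\operatorname{dist}(Y,\tilde S)\ge\delta$ and $|\theta-\theta_0|>\delta$.

Otherwise $\sigma_m^2\log(1/\varepsilon_m)\le c$ for some $c$. Since $G+m\varepsilon I\succeq m\varepsilon I$,
$$
\|\hat\mu_m(Y)\|\le\sqrt m\,|w|\le\varepsilon_m^{-1}\max_jk(y_j,Y)\le\exp\Big(\sigma_m^{-2}\big(c-\tfrac12\min_{y\in\tilde S}|Y-y|_\beta^2\big)\Big).
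$$
As $\sigma_m\le a$, this is at most $1/2$ for all $m$ once $Y$ is far enough from $\tilde S$. But $\|\Phi(\theta)\|=1$. ∎

### A.6 Proof of Theorem 3

For an integer $a\ge1$, let $\mathcal T_m(a)$ be the set of tunings with $\beta_i,\sigma,\tau\in[a^{-1},a]$ and $m^{-a}\le\varepsilon\le m^{-1/a}$. Let $\mathcal D_m(a)$ be the set of $a$-regular designs of size $m$. Both sets are compact and increase with $a$. Put
$$
K_a(r):=\{Y:|Y|\le a,\ \operatorname{dist}(Y,r(\Theta))\ge1/a\}.
$$
For a polynomial map $P:\mathbb R^n\to\mathbb R^d$ with rational coefficients, let $U(P,a,m)$ be the set of $r\in\mathcal E$ such that
$$
\|\hat\mu_m(Y)-\Phi(P(Y))\|<1/a\tag{20}
$$
for all designs in $\mathcal D_m(a)$, all tunings in $\mathcal T_m(a)$ and all $Y\in K_a(r)$. Let $U(P,a):=\bigcup_{m\ge a}U(P,a,m)$.

**Openness.** For fixed $m$, both the left side of (20) and $\operatorname{dist}(Y,r(\Theta))$ are jointly continuous in the simulator, design, tuning and data. The complement of $U(P,a,m)$ is thus the projection of a closed subset of
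$$
\mathcal E\times\mathcal D_m(a)\times\mathcal T_m(a)\times\{|Y|\le a\}
$$
along compact factors. Hence it is closed.

**Density.** Given $r\in\mathcal E$, choose a compactly supported rule $\psi$ that equals $P$ on $K_{2a}(r)$. Theorem 2 gives $\tilde r$ arbitrarily close to $r$, with $\sup|\tilde r-r|<1/(2a)$ and $\sup|\tilde\psi-\psi|\le1/(2a^2)$.

Then $K_a(\tilde r)\subset K_{2a}(r)$. By (2), for $\tau\ge1/a$,
$$
\|\Phi(\tilde\psi(Y))-\Phi(P(Y))\|\le\frac1{2a}\qquad(Y\in K_a(\tilde r)).
$$
Suppose that (20) failed for $\tilde r$ for infinitely many $m$. The offending designs and tunings would then form a sequence contradicting (10). Hence $\tilde r\in U(P,a)$.

**Conclusion.** The space $\mathcal E$ is a Baire space, so the countable intersection $\mathcal G:=\bigcap_{P,a}U(P,a)$ is a dense $G_\delta$.

Let $r\in\mathcal G$, and let $\psi$ be continuous off $S$. For each $a$, choose a rational polynomial map $P_a$ within $1/a$ of $\psi$ on $K_a(r)$. Then choose $m_a\ge a$ with $r\in U(P_a,a,m_a)$.

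Fix a prior, a realization whose designs are eventually regular, and a standard tuning. For some $a_0$ and all large $m$, the design lies in $\mathcal D_m(a_0)$ and the tuning lies in $\mathcal T_m(a_0)$. For large $a$, (20) and (2) give
$$
\sup_{Y\in K_a(r)}\|\hat\mu_{m_a}(Y)-\Phi(\psi(Y))\|\le\frac{1+a_0}a.
$$
Every compact subset of $\mathbb R^n\setminus S$ lies in $K_a(r)$ for large $a$. Passing to a strictly increasing subsequence of $(m_a)$ completes the proof. ∎

### A.7 Proof of Theorem 4

Apply Lemma 1 with $\gamma_i(t):=\sin(\omega_i/(2-t))$, where $\omega_1,\dots,\omega_n$ are linearly independent over $\mathbb Q$. Let $\tilde S:=\tilde r(\Theta)$.

Suppose that $h\in\mathcal H$ vanishes on $\tilde S$. The function $t\mapsto h(q(t)+\eta\gamma(t))$ is real-analytic on $(-1,2)$ and vanishes on $[0,2/3]$, so it vanishes identically. By Kronecker's theorem, $\gamma(t)$ accumulates at every point of $[-1,1]^n$ as $t\uparrow2$. Hence $h$ vanishes on the cube $q(2)+\eta[-1,1]^n$, and so $h=0$.

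It follows that $\mathcal H_{\tilde S}=\mathcal H$ and $h_Y^*=k(\cdot,Y)$ for all $Y$. Lemma 3(ii) now gives $\sum_jw_jh(y_j)\to h(Y)$ for every $h\in\mathcal H$.

For $\alpha\ne0$, the function $h:=\tilde\psi^\alpha$ is Schwartz with compactly supported Fourier transform. It therefore satisfies
$$
\int|\hat h(\xi)|^2\exp\Big(\sum_i\frac{\sigma^2\xi_i^2}{2\beta_i}\Big)d\xi<\infty,
$$
which is the Fourier criterion for membership in $\mathcal H$. Since $h(y_j)=\bar\theta_j^{\,\alpha}$, the theorem follows. ∎

### A.8 Proof of Proposition 1

We use the Bernstein–Walsh lemma (Ransford, 1995, Theorem 5.2.1) in the following form. If a compact set $E\subset\mathbb C$ has positive logarithmic capacity, there is $A$ such that $\max_{|z|\le2}|P|\le A^N\max_E|P|$ for all complex polynomials of degree at most $N$. Arcs have positive capacity.

If $p$ has degree at most $N$, then $p(\sin t,\cos t)=e^{-iNt}P(e^{it})$ with $\deg P\le2N$. The lemma and Cauchy's estimate bound $P$ and $P'$ on the unit circle by $A_1^N\max_S|p|$. Since $t=\arcsin\theta$ is Lipschitz on $\Theta$, the simulator is norming for the unit circle.

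The linear map $\psi(y_1,y_2)=y_1$ is a left inverse of $r$, and $\psi(Y)=0$. Theorem 1 with $D=1$ gives the rate.

With $c=\sqrt{1-\theta^2}\in[3/5,1]$, the loss (1) equals $\beta_1(1-c^2)+\beta_2(1+c)^2$. Its derivative in $c$ is $2\beta_2+2(\beta_2-\beta_1)c$, which is positive for $c<1$ when $\beta_1\le2\beta_2$. So the loss is largest only at $\theta=0$ and smallest only at $\theta=4/5$. ∎

### A.9 Proof of Proposition 2

**The hypotheses.** Let $s$ be the angle between two parameters and let $\kappa=\sigma^{-2}$. The two kernels become
$$
e^{\kappa(\cos s+\cos4s-2)}=\sum_{l\in\mathbb Z}\lambda_le^{ils},\qquad e^{(\cos s-1)/\tau^2}=\sum_{l\in\mathbb Z}\nu_le^{ils}.
$$
The nonzero eigenvalues of $C$ are the $\lambda_l$. They decay exponentially, being Fourier coefficients of an analytic function. This gives (K2) for every $b$.

Recall that $e^{x\cos s}=\sum_lI_{|l|}(x)e^{ils}$, where
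$$
\frac{(x/2)^l}{l!}\le I_l(x)\le e^x\frac{(x/2)^l}{l!}\qquad(l\ge0,\ x>0).
$$
Put $q:=\lfloor|l|/4\rfloor$. Keeping one term in the convolution that defines $\lambda_l$, we get
$$
\lambda_l\ge c\,\frac{(\kappa/2)^q}{q!},\qquad0<\nu_l\le\frac{(2\tau^2)^{-|l|}}{|l|!},
$$
with $c>0$. Since $|l|!\ge(q!)^4$, there is $A$ with $\nu_l/\lambda_l^3\le A^{|l|+1}/q!$. This sequence is square-summable.

Let $(e_l)$ be the real trigonometric orthonormal basis, indexed so that $e_l$ has frequency $|l|$. The functions $\phi_l\in\mathcal H_S$ defined by $\phi_l\circ r=\sqrt{\lambda_l}\,e_l$ form an orthonormal eigenbasis of $\mathcal H_S$ for $C$. Therefore
$$
\xi:=\sum_l\nu_l\lambda_l^{-3}\,\phi_l\otimes\phi_l\in\mathcal H\otimes\mathcal H.
$$
On $S\times S$, the function $(C\otimes C)\xi$ equals $\sum_l\nu_le_l\otimes e_l=k_\Theta$. This is (K3).

**Inconsistency.** Work on the event of Lemma 3(ii), and suppose that $c_m\hat\mu_m(Y)\to\Phi(\theta)$. Since $\nu_l>0$, each $\phi_l\circ r$ is the restriction to $\Theta$ of an element of $\mathcal H_\Theta$. Thus, for every $l$,
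$$
c_m\sum_jw_j\phi_l(y_j)\to\phi_l(r(\theta)),\qquad\sum_jw_j\phi_l(y_j)\to\langle\phi_l,h_Y^*\rangle.
$$
The function $h_Y^*$ is positive on $S$, so $\langle\phi_l,h_Y^*\rangle\ne0$ for some $l$. Hence $c_m$ converges to some $c$, and $c\,h_Y^*=k(\cdot,r(\theta))$.

Evaluating on $S$ gives $c\,k(Y,y)=k(r(\theta),y)$ for all $y\in S$. Taking logarithms shows that $y\mapsto(Y-r(\theta))\cdot y$ is constant on $S$. The functions $1,\cos t,\sin t,\cos4t,\sin4t$ are linearly independent, so $S$ lies in no hyperplane. Therefore $Y=r(\theta)$, contradicting $Y\notin S$. ∎
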